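# Bandit Learning for All Partitions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online learning with bandit feedback when the best action changes over time. A learner who is told a partition of the $T$ rounds into intervals $I_1,\dots,I_S$ can restart a $K$-armed bandit algorithm on each, for regret $O(\sum_j\sqrt{K|I_j|})$. We give an algorithm, `Reinvest`, that matches this bound up to polylogarithmic factors against an oblivious adversary, for *every* partition simultaneously. The best previous guarantee, $\widetilde O(\sqrt{SKT})$, can be polynomially larger. Our bound is tight up to logarithms for each partition, and is unattainable against an adaptive adversary.

The algorithm is a black-box reduction, so it also covers linear, convex and contextual bandits. A variant competes with all dyadic decision trees over time and context, at a $T^{o(1)}$ overhead.

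## 1 Introduction

Sequential decision systems often run for longer than any one action stays best. The standard benchmark for this situation is *switching regret* [1, 10]: the rounds are cut into segments, and the learner is compared with a different action on each. The learner does not know where the cuts are.

We study this benchmark under *bandit feedback*. An oblivious adversary fixes the losses of $K$ arms for $T$ rounds. In each round the learner plays one arm and sees only its loss. Had the segments $I_1,\dots,I_S$ been announced, the optimal regret would be of order $\sum_j\min\{|I_j|,\sqrt{K|I_j|}\}$. How much is lost by not knowing them?

With full information, essentially nothing is lost. Strongly adaptive algorithms have regret $\widetilde O(\sqrt{|I|})$ on every interval $I$ [6], and Pasteris et al. [14] obtain the optimal total for all segmentations at once. With bandit feedback, strong adaptivity is impossible [6].

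Results for adversarial bandits have therefore been stated in terms of the *number* of segments. EXP3.S has regret $\widetilde O(\sqrt{SKT})$ when $S$ is known [1]. Auer, Gajane and Ortner [2] asked whether $S$ must be known. It must against an adaptive adversary [13], and Zhang [21] recently showed that it need not against an oblivious one. These bounds charge each segment as if it had the average length $T/S$. They match the informed learner only when the segments are balanced.

**Regret that depends on the segment lengths.** We remove this restriction. Given only $K$ and $T$, our algorithm guarantees, for every partition into intervals and all arms $u_1,\dots,u_S$,

$$\mathbb E\sum_{j=1}^S\sum_{t\in I_j}\big(\ell_t(a_t)-\ell_t(u_j)\big)\le\widetilde O\Big(\sum_{j=1}^S\min\{|I_j|,\sqrt{K|I_j|}\}\Big).$$

- For each partition, this is optimal up to logarithms, even among algorithms that know the partition.
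- The gain can be polynomial. Take $K=2$ and a burst of $T^{1/3}$ segments of length $T^{1/3}$ between two long segments. Earlier bounds give $T^{2/3}$, whether they count the burst or write it off. Ours gives $\widetilde O(T^{1/2})$.
- In the same example, an adaptive adversary forces regret $\Omega(T^{2/3})$, even when only the position of the burst is unknown. So the result cannot come from better tuning of an analysis that tolerates adaptive adversaries.

**Comparison with prior bounds.** To our knowledge, no bound of this form was known for adversarial bandits, even with two arms and known $S$. Suk and Kpotufe [19] prove such a sum for one special partition, into phases on which some arm stays close to the *per-round* optimum. We allow every partition and every comparator. The black-box method of Wei and Luo [20] gives $\sqrt{ST}$-type bounds in piecewise-stationary problems, and requires optimistic value estimates from its base algorithm. We need no such estimates.

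**Our algorithm and techniques.** We first solve an easier problem: given a sequence of default actions, remove a small fraction of its regret. To do so, we launch short *trials* of the base algorithm at random times. A failed trial costs little, while a successful one earns a fixed prize. Half of each prize pays for later trials, spread evenly over all time scales.

The main difficulty is that a short burst cannot be paid for by profits made far away. We show that one well-placed win funds its neighborhood, the neighborhood funds a larger one, and so on through all scales. The losses at different scales add rather than multiply. We then stack copies of this procedure, each running on its own random subset of the rounds and improving the copy below it.

Several ingredients have precedents. Randomly scheduled tests at many scales appear in [2, 20]. Using gains against an oblivious adversary to justify further exploration appears in [17, 21]. Our trial uses an asymmetric regret trade-off as in [7, 12], and its bankroll resembles the influence limiter [18]. Repeatedly improving a baseline is the principle of online boosting [3], and is also used in [15]. We prove all the versions we need.

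**Partitions of the context space.** With full information, one can also compete with the best pruning of a decision tree [9, 11]. We prove a bandit counterpart that pays for each leaf according to its number of rounds. Different leaves are interleaved in time, and our overhead grows to $2^{O(\sqrt{\log T})}$.

## 2 Statement of Our Results

Write $[n]=\{1,\dots,n\}$, assume $T\ge2$, and let $L=\lceil\log_2T\rceil+2$. A *dyadic interval* is a set of integers $[i2^k,(i+1)2^k)$ with $i,k\ge0$.

**The protocol.** There is an arbitrary action set, and an environment for each round $t\in[T]$ is fixed in advance. Playing $a$ in round $t$ returns a loss in $[0,1]$ with mean $\ell_t(a)$, and possibly a further observation. Any noise is independent across rounds. Deterministic adversarial losses are a special case.

**Assumption 2.1.** *We are given a base algorithm $\mathcal B_n$ for each horizon $n\le T$. We are also given a function $R$ on the nonnegative integers with $R(0)=0$ and $R(1)=1$, such that $R(n)/\sqrt n$ is nondecreasing and $R(n)/n$ is nonincreasing.*

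The main example is $R(n)=\min\{n,C\sqrt n\}$ with $C\ge1$. Every such $R$ is increasing and subadditive, with $\sqrt n\le R(n)\le n$. By copying its state, we can sample the next action of $\mathcal B_n$ without advancing it.

**Definition 2.2.** *Let $I\subseteq[T]$ and let $u$ be an action. The pair $(I,u)$ is* learnable *if the following holds for all $n\le T$ and $I'\subseteq I$ with $|I'|\le n$. When $\mathcal B_n$ is run on the rounds of $I'$, with probability at least $1/2$,*
$$\max_k\sum_{t\in I',\,t\le k}\big(\ell_t(a_t)-\ell_t(u)\big)\le R(n).$$

For standard adversarial base algorithms, every pair is learnable (Section 5). A *comparator* is a partition of the rounds into sets $I_j$, with actions $u_j$ such that each $(I_j,u_j)$ is learnable. Write $u(t)=u_j$ for $t\in I_j$, and
$$\mathrm{Reg}=\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(u(t))\big),\qquad\Phi=\sum_jR(|I_j|).$$

### 2.1 Our Algorithm and Theorems

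Algorithm 1 stacks copies of a subroutine `Improve`, given in Section 3. The subroutine receives a default action in each round and returns an action of its own.

---
**Algorithm 1** `Reinvest`

**Input:** progress rate $c\in(0,1)$, an arbitrary action $a^0$.

1. Let $D=\lceil\frac2c\ln T\rceil$ and $\lambda_l=\frac c2(1-\frac c2)^{D-l}$. Start independent copies of `Improve`, called layers $1,\dots,D$.
2. In each round $t$:
   - Set $a_t^0=a^0$. For $l=1,\dots,D$, let $a_t^l$ be the action that layer $l$ would play next with default $a_t^{l-1}$, drawn with fresh randomness.
   - Independently, draw $\sigma_t=l$ with probability $\lambda_l$ for $l\in[D]$, and $\sigma_t=0$ otherwise.
   - Play $a_t^{\sigma_t}$. Only layer $\sigma_t$ receives the feedback and advances. The others discard their draws.
---

**Theorem 2.3** (all segmentations). *With $c=1/(1024L^4)$, `Reinvest` satisfies, for every comparator whose parts are intervals,*
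$$\mathrm{Reg}\le O(\log^9T)\sum_jR(|I_j|).$$

The algorithm keeps $O(\log^5T)$ copies of the base algorithm and updates at most one per round.

For the second theorem, the adversary also fixes a family of named *groups* of rounds, including the group of all rounds. Each round lies in at most $F$ groups, where $F$ is known. Their names are revealed before the learner acts. A *tree comparator* comes from a binary tree of distinct groups: the root is the group of all rounds, each internal node is the disjoint union of its two children, and the parts $I_j$ are the leaves.

**Theorem 2.4** (all trees). *With the subroutine of Section 4 and $c=1/(2048FL^4)$, `Reinvest` satisfies, for every tree comparator,*
$$\mathrm{Reg}\le F^3\,2^{O(\sqrt{\log T})}\sum_jR(|I_j|).$$

**Comparison to [21].** By Cauchy–Schwarz, $\sum_j\sqrt{K|I_j|}\le\sqrt{SKT}$. So Theorem 2.3 implies the bound of [21] up to logarithms. For $K$ arms and balanced segments we claim no improvement, and we have not optimized the exponent 9.

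## 3 Warmup: Single Layer

A layer sees a fixed subsequence of the rounds, of unknown length $n\le T$, which we renumber $1,\dots,n$. It also sees a fixed sequence of defaults $b_1,\dots,b_n$, one per round. Define
$$\mathrm{Gain}=\sum_t\big(\ell_t(b_t)-\ell_t(a_t)\big),\qquad y_t=\ell_t(b_t)-\ell_t(u(t)),\qquad y(I)=\sum_{t\in I}y_t.$$
In this section, $\Phi$ refers to the comparator restricted to the subsequence.

**Definition 3.1.** *A layer is a $(c,Q)$-improver for a class of comparators if, for every subsequence, default sequence and comparator in the class,*
$$\mathbb E[\mathrm{Gain}]\ge c\,y([n])-Q\Phi.$$

A *scale* is a pair $(W,m)\in\{1,2,4,\dots,2^{L-1}\}^2$. Here $W$ is the length of a trial, and $m$ is the expected number of rounds used to train the base algorithm. Put
$$g=\frac{12WR(m)}m,\qquad\Lambda=\frac g{16L},\qquad\kappa=\frac{55L^2m}W.$$
A trial looks for an advantage of $g$ over the defaults. Its prize is $\Lambda$ and its price is $\kappa\Lambda$. The scale is *admissible* if $12R(m)\le m\le W/4$, $W\le T$ and $\Lambda\ge72$. For every integer $H\ge m$,
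$$\Lambda\sqrt{\kappa H/W}=\tfrac{3\sqrt{55}}4R(m)\sqrt{H/m}\le6R(H).\tag{3.1}$$

---
**Algorithm 2** `Improve`

1. Draw a uniformly random scale. If it is inadmissible, always play the default.
2. Block $i\ge1$ consists of the rounds in $[iW,(i+1)W)$. At its start, compute
$$p_i=\frac1{\sqrt{\kappa i}}+\frac1{2\kappa L}\sum_J\frac{\mathrm{wins}(J^-)}{|J|}.$$
The sum is over dyadic intervals $J\ni i$ that are the right half of their parent. Here $J^-$ is the left half, and $\mathrm{wins}(J^-)$ counts the trials won in blocks with index in $J^-$.
3. Draw $U_i$ uniformly from $[0,1]$. If $U_i\le p_i$, *launch* `Trial` on block $i$. Whenever no trial is running, play the default.
---

**Lemma 3.2** (single layer). *Algorithm 2 is a $\big(\frac1{1024L^4},100L^3\big)$-improver for interval comparators.*

The proof, in Appendix A.3, combines the next two lemmas.

### 3.1 Core Technical Lemma 1: Limited Liability

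A trial keeps two accounts. The account $Y$ records the cost of training the base algorithm at a fixed low rate. The bankroll $A$ determines how often we bet on its suggestions.

---
**Algorithm 3** `Trial`

Start a fresh $\mathcal B_{2m}$. Set $Y=A=0$ and $\rho=m/W$. In each round of the block:

1. Sample a suggestion $a$ from the base algorithm. Let $q=\max\{A-1,0\}/(4\Lambda)$.
2. Do exactly one of the following:
   - with probability $\rho$, play $a$, subtract the loss from $Y$, and *train*: advance the base algorithm with this feedback, unless it has already advanced $2m$ times;
   - with probability $\rho$, play $b_t$ and add the loss to $Y$;
   - with probability $q$, play $a$ and subtract the loss from $A$;
   - with probability $q$, play $b_t$ and add the loss to $A$;
   - otherwise, play $b_t$.
3. Add $3/\Lambda$ to $A$. If $A\ge\Lambda$, stop and *win*. Otherwise, if $Y<-36LR(m)$, stop.
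---

The probabilities are valid because $\rho,q\le1/4$. Call a block *promising* if it has $W$ rounds, lies in one part of the comparator, has $y$-sum at least $g$, and has all prefix $y$-sums at least $-2Lg$.

**Lemma 3.3.** *Fix an admissible scale.*

*(a) On any block of at most $W$ rounds, a trial has expected gain at least $\Lambda(\Pr[\mathrm{win}]-\kappa)$.*

*(b) On a promising block, $\Pr[\mathrm{win}]\ge1/4$.*

The proof is in Appendix A.1. Part (a) uses no guarantee on the base algorithm, so it also covers blocks that cross a segment boundary.

### 3.2 Core Technical Lemma 2: A Cascade of Wins

Let $N=\lfloor n/W\rfloor$ be the number of blocks. Fix the set $P\subseteq[N]$ of blocks whose trial would win if launched, so that only the $U_i$ are random. Let $J_{\rm root}$ be the smallest dyadic interval containing $\{0,\dots,N\}$. For $P_0\subseteq[N]$, define
$$w(P_0)=\sum_{\text{dyadic }J\subseteq J_{\rm root},\ J\cap P_0\ne\emptyset}\sqrt{\kappa|J|}.$$

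**Lemma 3.4.** *Let $\mathrm{wins}$ be the total number of trials won.*

*(a) Always, $\kappa\sum_ip_i\le2\sqrt{\kappa N}+\mathrm{wins}/2$.*

*(b) For every $P_0\subseteq P$, we have $\mathbb E[\mathrm{wins}]\ge\frac12\big(|P_0|-8L^2w(P_0)\big)$.*

The proof is in Appendix A.2. We first prune $P_0$ until every dyadic interval that it meets contains many of its points. We then show that if $p_i\ge1/\sqrt{\kappa|J|}$ throughout $J$, an early win occurs at a point that is not near the end of any of its dyadic ancestors. Each ancestor in turn collects enough wins to give its right sibling the analogous rate.

## 4 From Warmup to Final Theorems with Many Layers

An improver removes only a $c$-fraction of the regret. Stacking improvers makes them compete for feedback, and the low layers of Algorithm 1 receive very little. Their errors are larger as a result, but the layers above shrink those errors faster than they grow.

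**Lemma 4.1.** *If the layers are $(c,Q)$-improvers for a class of comparators, then Algorithm 1 has $\mathrm{Reg}\le2+6Qc^{-3/2}\Phi$ against that class.*

The proof is in Appendix B. Together with Lemma 3.2, it proves Theorem 2.3.

**The subroutine for trees.** We keep the random scale and the trial, and change the blocks and the launch rule.

- Each round chooses each of its groups as *owner* with probability $1/F$. With the remaining probability it has no owner, and the default is played.
- For a group $v$ and $i\ge1$, block $(v,i)$ consists of the rounds owned by $v$ whose rank among such rounds lies in $[iW,(i+1)W)$. Its trial acts only in these rounds.
- The *sponsors* of block $(v,i)$ are the groups that contain all of the first $iW$ rounds owned by $v$.

At the start of a block, let $N_{v'}$ count the blocks sponsored by $v'$ so far, including the current one. Let $\mathrm{wins}(v')$ count the wins so far among them. Launch the trial if a fresh uniform $U$ is at most
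$$p=\frac1{\sqrt{\kappa N_{\rm all}}}+\frac1{2\kappa FL}\sum_{\text{sponsors }v'}\frac{\mathrm{wins}(v')}{N_{v'}},\tag{4.1}$$
where "all" is the group of all rounds.

**Lemma 4.2.** *This subroutine is a $\big(\frac1{2048FL^4},\,F^{3/2}2^{O(\sqrt L)}\big)$-improver for tree comparators.*

The proof is in Appendix C. Together with Lemma 4.1, it proves Theorem 2.4.

## 5 Applications and Lower Bounds

**Adversarial problems.** Each algorithm below has regret at most $C\sqrt n$ with probability at least $1-1/(2n)$, on every fixed sequence of $n\le T$ losses in $[0,1]$. Padding a prefix with zero losses and taking a union bound gives Definition 2.2. Hence Theorem 2.3 gives regret $\widetilde O(\sum_j\min\{|I_j|,C\sqrt{|I_j|}\})$ for every segmentation.

| Problem | Base algorithm | $C$, up to logarithms |
|---|---|---|
| $K$ arms | EXP3.P [1] | $\sqrt K$ |
| $K$ arms, comparators among $M$ policies | EXP4.P [4] | $\sqrt{K\log M}$ |
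| linear losses in $\mathbb R^d$ | [22] | $d$ |
| convex losses in $\mathbb R^d$ | [5] | $d^{9.5}$ |

In the second row, an action is a map from contexts to arms. The first row also covers noisy losses: draw the loss table in advance and apply Azuma's inequality.

**Significant shifts.** Suppose each $u_j$ loses only $O(R(|I_j|))$ on $I_j$ against the per-round best action. Then our regret against the per-round best action is $\widetilde O(\Phi)$. This recovers the bound of [19] up to logarithms, and extends it to the other rows of the table.

**Piecewise-stationary problems.** Suppose $\mathcal B_n$ has expected regret at most $C\sqrt n/2$ in every stationary environment. Its per-round regret against an optimal action is nonnegative. By Markov's inequality, every stationary segment, paired with an optimal action, is learnable with $R(n)=\min\{n,C\sqrt n\}$. Theorem 2.3 therefore applies to any such algorithm. This includes episodic MDPs whose rewards and transitions both change.

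**Decision trees over time and context.** Let each round have a context $x_t\in[0,1)^d$, with $d$ constant. As groups, take all dyadic boxes in time and context, with $L$ resolutions per axis. Then $F\le L^{d+1}$. For $K\le T$ arms, the regret against every decision tree on these boxes is $T^{o(1)}\sum_j\sqrt{K|I_j|}$.

For example, suppose each arm's mean loss is a fixed $\beta$-Hölder function of the context, with $\beta\in(0,1]$ unknown. Comparing with a dyadic grid of side $s$ gives regret $T^{o(1)}\sqrt{KTs^{-d}}+O(Ts^\beta)$ against the best policy. The best $s$ yields
$$K^{\frac\beta{2\beta+d}}\,T^{\frac{\beta+d}{2\beta+d}+o(1)}.$$
This is the exponent obtained for known $\beta$ without a margin condition [16]. The obstacles to adaptation in [8] concern the faster rates available under such a condition.

**Proposition 5.1** (each partition is tight). *Let $K\ge2$. For every partition of the rounds and every algorithm, there are oblivious losses and arms $u_j$ with $\mathrm{Reg}\ge\frac1{20}\sum_j\min\{|I_j|,\sqrt{K|I_j|}\}$.*

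*Proof.* By [1, Theorem 5.1], for each $n$ there is a distribution over loss tables under which every algorithm has expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ against the best arm. Use an independent table on each part. For one part, the other tables act as internal randomness of the algorithm. Sum the bounds, then fix a realization that attains at least the average. ∎

**Proposition 5.2** (obliviousness is necessary). *Let $K=2$ and $T=k^3$. For every algorithm, there are an adaptive adversary and a fixed comparator with $\mathrm{Reg}\ge T^{2/3}/8$. The comparator has $k$ consecutive segments of length $k$ and at most two other segments, so $\sum_j\sqrt{|I_j|}\le3\sqrt T$.*

*Proof.* Cut time into $k$ windows, each made of $k$ blocks of length $k$. Mark each block *good* independently with probability $1/4$. Arm 1 always has loss $1/2$. In a good block, arm 2 has loss 0 up to and including its first pull in that block. At all other times it has loss 1. The comparator plays arm 2 on the good blocks of one uniformly random window, and arm 1 elsewhere.

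Call a block *touched* if arm 2 is pulled in it, and let $X$ be the expected number of touched blocks. Whether a block is touched is independent of its mark. So the learner's expected loss exceeds that of arm 1 by at least $X/4$.

Relative to arm 1, arm 2 gains $k/2$ on an untouched good block and loses at most $k/2$ on a touched one. The comparator's expected gain is thus at least $\frac1k\cdot\frac14\cdot\frac k2(k^2-2X)$. The two terms add to $k^2/8$. Finally, fix marks and a window that attain at least the average. ∎

## 6 Conclusion

Against an oblivious adversary, a bandit learner that does not know the change points can match the restart bound of one that does, up to logarithms. Our bounds hold in expectation, and their logarithmic factors are large. We do not know whether the overhead for trees can be made polylogarithmic.

# Appendix

## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.3

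Number the rounds of the block from 1. Let $z_t=\ell_t(b_t)-\mathbb E[\ell_t(a)\mid\text{past}]\in[-1,1]$, where $a$ is the suggestion in round $t$.

*Part (a).* Given the past, a running trial has expected gain $(\rho+q)z_t$ in round $t$. The expected changes of $Y$ and $A$ are $\rho z_t$ and $qz_t+3/\Lambda$. So the total expected gain is at least $\mathbb E[Y+A]-3W/\Lambda$, with the accounts taken at the end of the trial.

The bankroll decreases only when $A>1$, so it is never negative. Hence $A\ge\Lambda\cdot\mathbf 1[\mathrm{win}]$ at the end. Also $Y\ge-36LR(m)-1$, and $3W/\Lambda=4Lm/R(m)\le4LR(m)$. These deductions total at most $41LR(m)\le\kappa\Lambda$.

*Part (b).* We first show that the bankroll grows when the suggestions are good. Put $\eta=1/(4\Lambda)\le1/288$ and $Z=1+A$. One round changes $Z$ to $Z'=Z+12\eta+\xi$, where, given the past,
$$\mathbb E\xi=qz_t,\qquad\mathbb E\xi^2\le2q,\qquad q=\eta\max\{Z-2,0\}.$$
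Let $x=(12\eta+\xi)/Z$. Since $|\xi|\le1$, and $\xi=0$ unless $Z>2$, we have $x\ge-1/2$. Therefore $Z/Z'\le1-x+2x^2$. From $0\le\eta Z-q\le2\eta$ and $Z\ge1$ we get
$$\mathbb Ex\ge\eta z_t+\frac{10\eta}Z,\qquad2\,\mathbb Ex^2\le\frac{576\eta^2+8\eta}Z\le\frac{10\eta}Z.$$
Thus $\mathbb E[Z/Z']\le e^{-\eta z_t}$. It follows that $\exp(\eta\sum_tz_t)/Z$, stopped with the trial, is a nonnegative supermartingale starting at 1. Admissibility gives $\Lambda\le g\le W\le T$, and $\eta g/2=2L$. By Markov's inequality,
$$\Pr\Big[\text{the trial runs all }W\text{ rounds without winning, and }\sum_tz_t\ge g/2\Big]\le(1+\Lambda)e^{-2L}\le0.02.\tag{A.1}$$

Next we show that the suggestions are good. For the analysis, continue the first two options of step 2 to the end of the block, even if the trial has stopped. Let $\chi_t$ indicate the first option, and let $u$ be the comparator's action on the block. The $\chi_t$ are i.i.d. with mean $\rho$. Consider three events.

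1. We have $\sum_t\chi_t\le2m$, and the base algorithm's regret against $u$ on every prefix of its training rounds is at most $R(2m)$. Given $(\chi_t)$, it runs on a fixed subset of a learnable part. By Chebyshev's inequality and Definition 2.2, this event has probability at least $\frac12(1-\frac1m)$. Admissibility gives $m\ge144$.
2. The martingale $\sum_{t\le k}\big[\chi_t(\ell_t(a)-\ell_t(u))-\rho(y_t-z_t)\big]$ stays within $\pm4\sqrt m$. Its variance is at most $m$, so by Kolmogorov's maximal inequality this fails with probability at most $1/16$.
3. The martingale $Y_k-\rho\sum_{t\le k}z_t$ stays within $\pm6\sqrt m$. Its variance is at most $2m$, so this fails with probability at most $1/18$.

Recall that $R(2m)\le2R(m)$ and $\sqrt m\le R(m)$. On the three events, for every $k$,
$$\rho\sum_{t\le k}z_t\ge\rho\sum_{t\le k}y_t-6R(m),\qquad Y_k\ge\rho\sum_{t\le k}y_t-12R(m).$$
Since $\rho g=12R(m)$ and the block is promising, we get $\sum_{t\le W}z_t\ge g/2$ and $Y_k\ge-(24L+12)R(m)\ge-36LR(m)$. So the trial is never stopped by $Y$. By (A.1),
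$$\Pr[\mathrm{win}]\ge\tfrac{143}{288}-\tfrac1{16}-\tfrac1{18}-0.02>\tfrac14.\qquad∎$$

### A.2 Proof of Lemma 3.4

*Part (a).* The first terms of the $p_i$ contribute $\sum_i\sqrt{\kappa/i}\le2\sqrt{\kappa N}$. A win lies in at most $L$ of the intervals $J^-$ that are used. Through each, it adds at most $1/(2L)$ to $\kappa\sum_ip_i$.

*Part (b).* We proceed in three steps.

**Pruning.** Choose $P'\subseteq P_0$ to maximize $|P'|-8L^2w(P')$. If $P'$ is empty, the claim is trivial. Call a dyadic $J\subseteq J_{\rm root}$ *occupied* if it meets $P'$. Let $M(J)=|P'\cap J|$, and let $w_J$ be the sum of $\sqrt{\kappa|J'|}$ over occupied $J'\subseteq J$. Deleting $P'\cap J$ lowers $w(P')$ by at least $w_J$. By maximality,
$$M(J)\ge8L^2w_J.\tag{A.2}$$

**Seeds.** A point $i\in P'\cap J'$ is *late in $J'$* if fewer than $M(J')/(2L)$ points of $P'\cap J'$ are at least $i$. A point of $P'\cap J$ is a *seed of $J$* if it is late in no dyadic $J'\subseteq J$.

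The late points of $J'$ come last, so they form at most a $1/(2L)$ fraction of any prefix of $P'\cap J'$. For each of the at most $L$ dyadic lengths, a prefix of $P'\cap J$ is a disjoint union of such prefixes. Hence at least half of every prefix of $P'\cap J$ consists of seeds of $J$.

For occupied $J$, consider the first $\lfloor2L\sqrt{\kappa|J|}\rfloor+1$ points of $P'\cap J$. They exist by (A.2), and include more than $L\sqrt{\kappa|J|}$ seeds. Except with probability $e^{-L}$, one of these seeds has $U_i\le1/\sqrt{\kappa|J|}$. There are at most $2^L$ intervals, and $(2/e)^L\le1/2$. So with probability at least $1/2$ this happens for all occupied $J$. Assume that it does.

**The cascade.** Call $J$ *funded* if $p_i\ge1/\sqrt{\kappa|J|}$ for all $i\in J\cap[N]$. A point of $P'$ is *missed* if its trial is not launched. We prove by induction on $|J|$ that

> a funded occupied interval $J$ contains at most $2Lw_J$ missed points.

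Let $s$ be the seed found above. It is launched, and at most $2L\sqrt{\kappa|J|}$ points of $P'\cap J$ precede it. Let $\{s\}=J_0\subset J_1\subset\dots\subset J$ be its dyadic ancestors. We show by an inner induction on $k$ that
$$\#\{\text{missed }i\in J_k:\ i\ge s\}\le2L\big(w_{J_k}-\sqrt{\kappa|J_k|}\big).\tag{A.3}$$
For $k=0$ both sides vanish. Passing to $J_{k+1}$ adds points after $s$ only if $J_k$ has an occupied right sibling $J_k^+$. In that case, since $s$ is not late in $J_k$, (A.2) and (A.3) give
$$\mathrm{wins}(J_k)\ge\frac{M(J_k)}{2L}-2Lw_{J_k}\ge2Lw_{J_k}\ge2L\sqrt{\kappa|J_k|}.$$
By the launch rule, $J_k^+$ is funded. By the outer induction, it contains at most $2Lw_{J_k^+}$ missed points. Since $w_{J_{k+1}}-\sqrt{\kappa|J_{k+1}|}=w_{J_k}+w_{J_k^+}$, this proves (A.3) for $k+1$. Applying (A.3) to $J$ and adding the points before $s$ completes the outer induction.

The term $1/\sqrt{\kappa i}$ funds $J_{\rm root}$. So with probability at least $1/2$,
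$$\mathrm{wins}\ge|P'|-2Lw(P')\ge|P_0|-8L^2w(P_0).$$
As $\mathrm{wins}\ge0$ always, part (b) follows. ∎

### A.3 Proof of Lemma 3.2

We first locate promising blocks.

**Claim A.1.** *Let $I\subseteq[n]$ be an interval inside one part of the comparator. Let $I^\star$ maximize $y$ among the dyadic subintervals of $I$, and put $\gamma=y(I^\star)$ and $W=|I^\star|$. Then $y(I)\le2L\max\{\gamma,0\}$. If $\gamma\ge2304LR(W)$, then $I^\star$ is promising for some admissible scale $(W,m)$ with $\gamma/(32L)\le\Lambda\le\gamma$.*

*Proof.* The interval $I$ is a disjoint union of at most $2L$ dyadic intervals, which gives the first statement.

For the second, note that $4\le\gamma\le W$. As a function of $m$, we have $g(1)=12W>\gamma$ and $g(W/4)=48R(W/4)\le\gamma$. Take the least power of two $m$ with $g(m)\le\gamma$. Then $g\le\gamma<g(m/2)\le2g$. From $g\le W$ we get $12R(m)\le m$, and $\Lambda\ge\gamma/(32L)\ge72$. So the scale is admissible.

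Every suffix of $I^\star$ is a union of at most $L$ dyadic intervals. Hence every prefix has $y$-sum at least $\gamma-L\gamma\ge-2Lg$. ∎

Apply the claim to each nonempty segment $I_j$. If its threshold is met, *assign* $j$ to the resulting scale, and note that $\Lambda\ge y(I_j)/(64L^2)$. Otherwise $y(I_j)\le4608L^2R(|I_j|)$. Fix an admissible scale, and let $P^\star$ index the blocks $I_j^\star$ of the segments assigned to it.

**The gain at one scale.** The blocks are disjoint and the defaults are fixed. So we may sample the trial of every block in advance, independently of the other trials and of the $U_i$. The decision to launch a block is independent of that block's own trial. By Lemmas 3.3(a) and 3.4(a),
$$\mathbb E[\mathrm{Gain}]\ge\Lambda\,\mathbb E\Big[\mathrm{wins}-\kappa\sum_ip_i\Big]\ge\frac\Lambda2\,\mathbb E[\mathrm{wins}]-12\Phi.\tag{A.4}$$
Here we used $2\Lambda\sqrt{\kappa N}\le12R(n)\le12\Phi$, which follows from (3.1) and subadditivity.

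Condition on the sampled trials and apply Lemma 3.4(b) with $P_0=P^\star\cap P$. We have $w(P_0)\le w(P^\star)$, and $\mathbb E|P_0|\ge|P^\star|/4$ by Lemma 3.3(b). Therefore
$$\mathbb E[\mathrm{Gain}]\ge\frac{\Lambda|P^\star|}{16}-2L^2\Lambda w(P^\star)-12\Phi.\tag{A.5}$$

**Bounding the weight.** Each dyadic interval counted in $w(P^\star)$ corresponds to a dyadic interval of rounds, of some length $H\le2n$. By (3.1), it contributes at most $6R(H)$ to $\Lambda w(P^\star)$. Fix $H$, and sum $R(H)$ over these intervals in three classes.

- At most two are not contained in $[n]$. They give at most $2R(2n)\le4\Phi$.
- Each segment $I_j$ contains at most one, because such an interval must contain $I_j^\star$. These give at most $\Phi$.
- Any other interval $J$ has $R(H)\le\sum_jR(|I_j\cap J|)$ by subadditivity. Each segment meets at most two such intervals, so these give at most $2\Phi$.

There are at most $L$ lengths, so $\Lambda w(P^\star)\le42L\Phi$. By (A.5), the expected gain at this scale is at least
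$$\frac1{1024L^2}\sum_{j\text{ assigned to this scale}}y(I_j)-85L^3\Phi.$$
Inadmissible scales have gain zero. Average over the $L^2$ scales. The unassigned segments contribute at most $\frac{4608L^2}{1024L^4}\Phi\le\Phi$ to $c\,y([n])$, and the lemma follows. ∎

## B Final: Many Layers

*Proof of Lemma 4.1.* Let $r_l=\mathbb E\sum_{t=1}^T(\ell_t(a_t^l)-\ell_t(u(t)))$. This sum includes the rounds in which $a_t^l$ is not played.

Fix $l\ge1$. Condition on $\sigma_1,\dots,\sigma_T$, on the coins of the layers below $l$, and on the noise in their rounds. Lower layers never receive information from higher ones, so this fixes every default $a_t^{l-1}$. Layer $l$ then runs on a fixed subsequence with fixed defaults. Applying Definition 3.1 and removing the conditioning gives
$$\mathbb E\sum_{t:\sigma_t=l}\big(\ell_t(a_t^l)-\ell_t(u(t))\big)\le(1-c)\,\mathbb E\sum_{t:\sigma_t=l}\big(\ell_t(a_t^{l-1})-\ell_t(u(t))\big)+Q\sum_j\mathbb ER(n_{j,l}),$$
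where $n_{j,l}$ counts the rounds of $I_j$ with $\sigma_t=l$.

Both $a_t^l$ and $a_t^{l-1}$ are independent of $\sigma_t$. Also $R(n_{j,l})\le\sqrt{n_{j,l}/|I_j|}\,R(|I_j|)$ for nonempty $I_j$, so Jensen's inequality gives $\mathbb ER(n_{j,l})\le\sqrt{\lambda_l}R(|I_j|)$. Hence
$$\lambda_lr_l\le(1-c)\lambda_lr_{l-1}+Q\Phi\sqrt{\lambda_l}.$$

Let $X_l=\lambda_lr_l$, extending the formula for $\lambda_l$ to $l=0$. Since $(1-c/2)^D\le1/T$, we have $X_0\le c/2$. The recursion reads
$$X_l\le\vartheta X_{l-1}+Q\Phi\sqrt{\lambda_l},\qquad\vartheta=\frac{1-c}{1-c/2}\in\Big[0,1-\frac c2\Big].$$
Moreover $\sum_{l=1}^D\sqrt{\lambda_l}\le\sqrt{c/2}\cdot4/c\le3/\sqrt c$. Unrolling and summing gives $\sum_{l=1}^DX_l\le1+6Qc^{-3/2}\Phi$.

Finally, $\mathrm{Reg}=\sum_{l=1}^DX_l+(1-c/2)^Dr_0$, and the last term is at most 1. ∎

## C More on Trees

This appendix proves Lemma 4.2. Condition on the owners, and let $n_v$ be the number of the layer's rounds in group $v$.

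Fix an admissible scale. A block has at most $F$ sponsors. A group $v'$ sponsors at most $n_{v'}/W$ blocks: associate block $(v,i)$ with the rounds owned by $v$ of ranks $(i-1)W+1,\dots,iW$, and note that these sets are disjoint subsets of $v'$.

Under (4.1), a win adds at most $F\cdot\frac1{2FL}\sum_{i\le T}\frac1i\le\frac12$ to the total of $\kappa p$. Blocks are again disjoint, so we can sample their trials in advance, and (A.4) still holds.

### C.1 The Cascade with Interleaved Blocks

Put $H_0=W/(2\kappa FL)$ and $\theta=2^{\sqrt L}$. Fix a tree comparator and the sampled trials. Let $P_0$ be a nonempty set of complete blocks that would win, each owned by a leaf $v$ with $n_v\le H_0$. In this subsection, "block" means a member of $P_0$.

Let $h\ge0$ be least with $H_0\theta^{2h}\ge n$. Since $H_0\ge1$, we have $h\le\sqrt L/2+1$. For $0\le j\le h$, the *level-$j$ cell* of a block is the highest ancestor of its owner, possibly the owner itself, of size at most $H_0\theta^{2j}$. We regard cells of different levels as distinct. Cells are nested, those of one level are disjoint, and the level-$h$ cell is the root.

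A cell sponsors all of its blocks. So by (4.1),
$$x\text{ wins in a level-}j\text{ cell give }p\ge x\theta^{-2j}\text{ to all its blocks that start later.}\tag{C.1}$$

For a cell $C$, let $w_C$ be the number of leaves in $C$ that own a block, plus the sum of $\theta^{\mathrm{level}(C')}$ over the cells $C'$ at or below $C$. Let $B_j=4^j(\theta^2+6L)$ for $j\ge0$, and $B_{-1}=0$.

**Lemma C.1.** *With probability at least $1/2$, at most $B_hw_{\rm root}$ blocks are missed.*

*Proof.* Let $M_C(t,t')$ count the blocks of $C$ that start after $t$ and end by $t'$. For a block with cells $C_0,\dots,C_h$, define its *maturity times* as follows. The time $t_0$ is its last round. The time $t_{k+1}$ is the first with
$$M_{C_k}(t_k,t_{k+1})\ge B_kw_{C_k},$$
or $n+1$ if there is none. These times do not depend on the launch coins.

**Few blocks are immature.** Let $\pi_k=1+\sum_{i<k}(B_i+2)$. We claim that for every level-$k$ cell $C$ and every $t\le n$,
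$$\#\{\text{blocks of }C\text{ that start by }t\text{ and have }t_k>t\}\le\pi_kw_C.\tag{C.2}$$
For $k=0$, this holds because each leaf has at most one block in progress at time $t$.

For the inductive step, we count the blocks of a level-$k$ cell $C$ that start by $t$ and have $t_{k+1}>t$. Let $t'\ge0$ be least with $M_C(t',t)<B_kw_C$. Every counted block has $t_k\ge t'$. Among them:

- at most $\pi_kw_C$ start before $t'$, by (C.2) at time $t'-1$;
- at most one starts at $t'$;
- fewer than $B_kw_C$ start after $t'$ and end by $t$;
- at most $w_C$ start after $t'$ and are still in progress.

The total is at most $\pi_{k+1}w_C$. Summing over the level-$k$ cells in a level-$(k+1)$ cell proves (C.2).

**The good event.** Let $k_j=\lceil3L\theta^j\rceil$. For each level-$j$ cell with $j\ge1$ and each $t\in\{0,\dots,n\}$, consider its blocks that start after $t$. If there are at least $k_j$, select the $k_j$ with smallest $t_j$, breaking ties by a fixed rule. We require that a selected block has $U\le\theta^{-j}$.

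Each requirement fails with probability at most $e^{-3L}$, and there are at most $2^{3L}$ of them. So all hold with probability at least $1/2$. Assume that they do.

**The cascade.** A level-$j$ cell is *funded after $t$* if all its blocks starting after $t$ have $p\ge\theta^{-j}$. It is *saturated after $t$* if they have $p\ge\theta^{-\max\{j-1,0\}}$. We prove by induction on $j$ that

> a level-$j$ cell $C$ funded after $t$ misses at most $B_jw_C$ blocks that start after $t$.

At level 0 nothing is missed. Let $j\ge1$. For $k\le j$, a level-$k$ cell $C'$ saturated after some time misses at most $B_{k-1}w_{C'}$ blocks starting later. This is immediate for $k=0$. For $k\ge1$, it follows from the induction hypothesis applied to the level-$(k-1)$ cells of $C'$.

Now suppose some block is launched. By (C.1), its cell $C_0$ is saturated after $t_0$. Suppose $k<j$, the cell $C_k$ is saturated after $t_k$, and $t_{k+1}\le n$. Then by time $t_{k+1}$, the number of wins in $C_k$ is at least
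$$(B_k-B_{k-1})w_{C_k}\ge\theta^{k+2}.$$
By (C.1), $C_{k+1}$ is saturated after $t_{k+1}$. This is vacuously true if $t_{k+1}=n+1$. Hence $C_j$ is saturated after $t_j$.

Let $C$ be a level-$j$ cell funded after $t$. Note that $k_j\le4Lw_C$, so we are done if fewer than $k_j$ of its blocks start after $t$. Otherwise, a selected block is launched. Then $C$ is saturated after $t^*$, the largest $t_j$ among the selected blocks, and it misses at most $B_{j-1}w_C$ blocks starting after $t^*$.

Among its blocks starting in $(t,t^*]$, at most one starts at $t^*$ and at most $k_j-1$ have $t_j<t^*$. By (C.2) at time $t^*-1$, there are at most $\pi_jw_C$ others. Since $\pi_j\le1+2L+B_j/3$ and $B_j\ge24L$, the number missed is at most
$$(B_{j-1}+4L+\pi_j)w_C\le\big(\tfrac7{12}B_j+7L\big)w_C\le B_jw_C.$$
This completes the induction.

The first term of (4.1) is at least $\sqrt{W/(\kappa n)}\ge\sqrt{H_0/n}\ge\theta^{-h}$. So the root is funded after time 0, which proves the lemma. ∎

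### C.2 Why Lemma C.1 Implies Lemma 4.2

**Choosing the blocks.** For a nonempty leaf $v$, let $\gamma_v=5000FL^3R(n_v)$, and let $G_v$ be the $y$-sum of the rounds it owns. Scan these rounds in order. Make a cut as soon as some run of consecutive owned rounds since the previous cut has sum at least $\gamma_v$, and keep that run.

Every run that does not cross a cut has sum less than $\gamma_v+1\le2\gamma_v$. So we keep at least $G_v/(2\gamma_v)-1$ disjoint runs. Apply Claim A.1 to each, numbering the rounds by their rank among those owned by $v$. The maximal dyadic sum lies in $[\gamma_v/(2L),2\gamma_v]$, which meets the claim's threshold. We obtain a promising block at an admissible scale with
$$\frac{\gamma_v}{64L^2}\le\Lambda\le2\gamma_v.\tag{C.3}$$
By (3.1), for integers $H\ge W$,
$$\Lambda\sqrt{H/H_0}\le6\sqrt{2FL}\,R(H).\tag{C.4}$$
For $H=n_v$, the right side is at most $\Lambda$ by (C.3). Thus $n_v\le H_0$, as Lemma C.1 requires.

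**Bounding the weight.** Fix an admissible scale, and let $P^\star$ be the blocks chosen at that scale. Compute $w_{\rm root}$ from $P^\star$, taking it to be zero if $P^\star$ is empty. It can only decrease when we pass to a subset. The contributions to $\Lambda w_{\rm root}$ are as follows.

- The leaves contribute at most $\sum_v2\gamma_v=10^4FL^3\Phi$.
- A cell of level $j<h$ has a parent in the comparator's tree, of size $H>H_0\theta^{2j}$. By (C.4), $\Lambda\theta^j\le6\sqrt{2FL}R(H)$. Each node has at most two children. Each nonempty leaf has at most $F$ ancestors, counting itself, so subadditivity gives $\sum_{\text{nodes }v}R(n_v)\le F\Phi$. The whole level therefore contributes at most $12F\sqrt{2FL}\,\Phi$.
- The root contributes at most $\theta$ times as much as level $h-1$. If $h=0$, it contributes at most as much as the leaves.

Since $B_h=2^{O(\sqrt L)}$, we have $\Lambda B_hw_{\rm root}\le F^{3/2}2^{O(\sqrt L)}\Phi$.

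**Conclusion.** Apply Lemma C.1 to the blocks of $P^\star$ that would win. With Lemma 3.3(b) and (A.4), the expected gain at this scale is at least
$$\frac{\Lambda|P^\star|}{16}-F^{3/2}2^{O(\sqrt L)}\Phi.$$
By (C.3), the prizes of all blocks chosen for leaf $v$ sum to at least $(G_v/2-\gamma_v)/(64L^2)$. Averaging over the $L^2$ scales gives
$$\mathbb E[\mathrm{Gain}\mid\text{owners}]\ge\frac1{2048L^4}\sum_vG_v-F^{3/2}2^{O(\sqrt L)}\Phi.$$
Each round is owned by its leaf with probability $1/F$, so $\mathbb E\sum_vG_v=y([n])/F$. This proves Lemma 4.2. ∎
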